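\documentclass[fleqn,10pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\oP}{o_{\Prob}}

\title{Likelihood Estimation in Mixed Attachment Networks: A Phase Transition and an Efficient Estimator from the In-degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a mixed attachment network, each new node links to $m$ different nodes, preferentially with weight $\alpha$ and uniformly with weight $1-\alpha$, and receives $\hat m$ links. Medina, Finke and Rocha gave conditions under which the product of the attachment probabilities has a local maximum in $\alpha$. We show that the maximum is unique and strongly consistent, and we determine its limit law for every $\alpha\in(0,1)$. For $m\ge2$, and for three natural ways of avoiding repeated targets, there is a phase transition in $\gamma=\alpha m/(m+\hat m)$. If $\gamma<3/4$, the error after $t$ steps is asymptotically normal of order $t^{-1/2}$. At $\gamma=3/4$ it acquires an independent random shift. If $\gamma>3/4$, it has the larger order $t^{2\gamma-2}$ and is eventually negative. Expectation maximization inherits this bias. For successive and rejective sampling we construct an estimator that removes it. This estimator uses only the final in-degree distribution, yet for every $\alpha\in(0,1)$ it is efficient among estimators that see the entire history.
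\end{abstract}

\noindent{\it Keywords\/}: Preferential attachment, Maximum likelihood, Sampling without replacement, Asymptotic efficiency.

\section{Introduction}

Growth models explain the shape of a network through the rules by which its links are formed. Preferential attachment produces power laws~\cite{BA}, uniform attachment produces geometric tails, and mixtures of the two interpolate between these shapes~\cite{Shao}. The weight $\alpha$ of the preferential component is therefore a basic quantity to estimate.

Medina, Finke and Rocha~\cite{MFR} estimate $\alpha$ by maximizing the product $f_t$ of the attachment probabilities of all targets chosen up to time $t$. Their main theorem states that $f_t$ has a local maximum if it has roots of both signs and its positive roots have even total multiplicity. The theorem does not relate this maximum to the true parameter. Convergence to $\alpha$ is supported there by simulation.

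A limit theory is available for related models. Gao and van der Vaart~\cite{GV17} prove that the maximum likelihood estimator in affine preferential attachment is asymptotically normal and efficient, and that the final degrees are sufficient when the number of edges per node is fixed. Similar limit theorems hold for directed networks~\cite{Wan} and for parametric families of trees~\cite{GV21}. Wang and Zhang~\cite{WZ} fit a directed mixture of preferential and uniform attachment and examine its estimators numerically. In all these models the edges are placed one at a time with repetitions allowed, so the product of the attachment probabilities is the exact likelihood.

The model of~\cite{MFR} requires the $m$ targets of a node to be \emph{different}, as the references of a paper are. Then $f_t$ is not the exact likelihood. The distinction does not affect the local limit of affine preferential attachment graphs~\cite{BBCS,GHHR}. Its effect on inclusion probabilities is discussed in~\cite{SE}, and likelihoods for sampling without replacement are used numerically in~\cite{AMC}. We know of no limit theorem for the estimator in this setting. We find that the distinction can decide the rate of convergence. Hubs are drawn twice often enough that the discarded draws outweigh the sampling noise.

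This paper makes three contributions. First, we remove the parity condition of~\cite{MFR} and prove that the maximum is unique and strongly consistent (Theorem~\ref{thm1}(a)). Second, we find its rate and limit law for every $\alpha\in(0,1)$ (Theorem~\ref{thm1}(b)--(d)). For $m\ge2$, the normal limit known from the models above holds exactly when the power-law exponent exceeds $7/3$. Third, for the two standard schemes of sampling without replacement, we construct an estimator from the final in-degrees alone that is efficient at every exponent (Theorem~\ref{thm2}). For $m=1$ no repetition can occur, and our limit laws are essentially those of~\cite{GV17}.

Section~\ref{sec.model} defines the model and collects facts about sampling. Section~\ref{sec.ml} proves the phase transition, and Section~\ref{sec.em} transfers it to expectation maximization. Section~\ref{sec.deg} constructs the efficient estimator. Section~\ref{sec.res} works out special cases, and Section~\ref{sec.con} lists open questions.

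\section{The Network Model}\label{sec.model}

Fix integers $m\ge1$ and $\hat m\ge0$ and a parameter $\alpha\in(0,1)$. Put
\[
d=m+\hat m,\qquad \gamma=\alpha m/d\in(0,1).
\]
The seed $G_0$ is a fixed directed graph with $n_0\ge\max\{m,\hat m\}$ nodes and $e_0\ge1$ edges. The network $G_t$ has node set $V_t$, with $n_t=n_0+t$ nodes and $e_t=e_0+dt$ edges. The in-degree of $v$ in $G_t$ is $k_t(v)$, and $\F_t$ is generated by $G_0,\dots,G_t$. For $v\in V_{t-1}$ let
\[
p_t(v)=\frac{k_{t-1}(v)}{e_{t-1}},\qquad
\pi_t(v\mid\beta)=\beta p_t(v)+\frac{1-\beta}{n_{t-1}},\qquad
\pi_t(v)=\pi_t(v\mid\alpha).
\]

\begin{definition}\label{def.model}
At step $t\ge1$ a new node sends edges to a set $S_t$ of $m$ different nodes of $V_{t-1}$. Independently, it receives edges from a uniformly chosen set of $\hat m$ nodes of $V_{t-1}$. The set $S_t$ is formed by one of the following rules, the same at every step.
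\begin{itemize}
\item \emph{Successive:} draw independently from $\pi_t$, discarding repeats, until $m$ different nodes have appeared.
\item \emph{Rejective:} make $m$ independent draws from $\pi_t$, and start again unless they are all different.
\item \emph{Mechanism-first:} for each edge in turn, choose the law $p_t$ with probability $\alpha$ and the uniform law otherwise, then draw from that law until a node not yet chosen appears. For this rule $G_0$ must have at least $m$ nodes of positive in-degree.
\end{itemize}
\end{definition}

The description in~\cite{MFR} does not specify how repeats are avoided, so we treat all three rules. The first two are the classical schemes of survey sampling~\cite{Yu}, and both are used for preferential attachment graphs~\cite{BBCS,GHHR}. The third takes literally the Bernoulli trial that~\cite{MFR} attaches to each edge.

Define the inclusion probabilities and the power sums
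\[
\rho_t(v)=\Prob(v\in S_t\mid\F_{t-1}),\qquad
P_j(t)=\sum_v\pi_t(v)^j,\qquad Q_t=P_2(t),\qquad q_t=\sqrt{Q_t}.
\]
Then $\pi_t(v)\le q_t$, and $P_j(t)\le q_t^j$ for $j\ge2$. We omit the time index when it is fixed, and then $n=n_{t-1}$. Constants $C$ and those in $O(\cdot)$ are deterministic and independent of $t$ and $v$, except in statements that hold almost surely (a.s.).

The complement of any $m-1$ nodes has $\pi$-mass at least $c=(1-\alpha)/m$. Let $A_j$ be the probability that $j$ independent draws from $\pi$ are different. Let $A_j(v)$ and $A_j(v,w)$ be the probabilities that they are different and also avoid the listed nodes. Then $A_m\ge c^{m-1}$, and
\begin{align}
\frac{\rho(v)}{\pi(v)}&=\sum_{j=0}^{m-1}\ \sum_{v_1,\dots,v_j}\ \prod_{l=1}^j\frac{\pi(v_l)}{1-\pi(v_1)-\dots-\pi(v_l)}&&\text{(successive)},\label{eq.succ}\\
\frac{\rho(v)}{\pi(v)}&=\frac{mA_{m-1}(v)}{A_m}&&\text{(rejective)}.\label{eq.rej}
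\end{align}
The inner sum in \eqref{eq.succ} runs over tuples of different nodes other than $v$.

\begin{lemma}\label{lem.samp}
Under each rule, the following hold conditionally on $\F_{t-1}$.
\begin{enumerate}
\item[(a)] The targets can be coupled with $m$ independent draws from $\pi$ so that the two lists agree with probability at least $1-\binom m2Q$.
\item[(b)] $\rho(v)\ge m\pi(v)-C\pi(v)^2$.
\item[(c)] $\sum_v\rho(v)\pi(v)\le mQ+O(1/t)$.
\end{enumerate}
\end{lemma}

For the first two rules, (c) also follows from the majorization results of Yu~\cite{Yu}. We give a direct proof.

\begin{proof}
(a) Use the first $m$ draws, or, for the mechanism-first rule, the first attempt for each edge. They are independent with law $\pi$, and they are all kept if they are different.

(b) Under the successive and mechanism-first rules, every node among these $m$ draws belongs to $S_t$. Hence $\rho(v)\ge1-(1-\pi(v))^m$. Under the rejective rule, use \eqref{eq.rej} and $A_{m-1}(v)\ge A_m-(m-1)\pi(v)$.

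(c) We may assume $m\ge2$. Consider the successive rule, with targets $v_1,\dots,v_m$ in order. Given $v_1,\dots,v_{j-1}$, let $r$ be the remaining mass. The pair $(v_j,v_{j+1})$ equals $(v,w)$ with probability $\pi(v)\pi(w)/[r(r-\pi(v))]$. Of the two orders of a pair, the one with the heavier node first is thus at least as likely. It follows that $\E\pi(v_{j+1})\le\E\pi(v_j)\le\dots\le\E\pi(v_1)=Q$.

For the rejective rule,
\[
A_{m-1}(v)-A_{m-1}(w)=(m-1)(\pi(w)-\pi(v))A_{m-2}(v,w).
\]
So $\rho/\pi$ is a nonincreasing function of $\pi(v)$. Chebyshev's association inequality under the law $\pi$ gives $\sum\rho\pi\le(\sum\rho)(\sum\pi^2)=mQ$.

For the mechanism-first rule, let $h\sim\mathrm{Bin}(m,\alpha)$ be the number of preferential edges. Feed them from one stream of independent draws from $p$, and feed the other edges from a stream of uniform draws. Take the first $h$ different values of the first stream and the first $m-h$ values of the second. With probability $1-O(1/t)$ these $m$ nodes are different, and then they form $S_t$. The successive case, applied to $p$, now gives $\sum\rho p\le m\alpha\sum p^2+O(1/t)$. Multiply by $\alpha$ and use $\alpha p\le\pi\le\alpha p+1/n$.\qed
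\end{proof}

For polynomials in $z,X_2,X_3,\dots$, give $z$ weight $1$ and $X_j$ weight $j$. A monomial of weight $i$, evaluated at $z=\pi(v)$ and $X_j=P_j$, is at most $q^i$. We write $P$ for the vector $(P_2,P_3,\dots)$.

\begin{lemma}\label{lem.exp}
Assume the successive or the rejective rule, and let $J\ge1$. There is a polynomial $R_J(z;X)$, with constant term $m$ and monomials of weight at most $J$, such that
\[
\rho(v)/\pi(v)=R_J(\pi(v);P)+O(q^{J+1}).
\]
It depends only on $J$, $m$ and the rule. Moreover, $R_2(0;X)=m+\binom m2X_2$ for the successive rule, and $R_2(0;X)=m+m(m-1)X_2$ for the rejective rule.
\end{lemma}

\begin{proof}
Each denominator in \eqref{eq.succ} and \eqref{eq.rej} has the form $1-y$ with $0\le y\le Cq$, and it is bounded away from zero. Replace $1/(1-y)$ by $1+y+\dots+y^J$. The total error is $O(q^{J+1})$, because the products $\pi(v_1)\cdots\pi(v_j)$ sum to at most one.

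What remains is a fixed polynomial in sums $\sum\prod_l\pi(v_l)^{a_l}$, with $a_l\ge1$, over tuples of different nodes, possibly required to avoid $v$. By inclusion--exclusion, each such sum is a fixed polynomial in the quantities $P_a$, or $P_a-\pi(v)^a$, where $P_1=1$. Deleting the monomials of weight above $J$ defines $R_J$.

Now set $z=0$ and ignore weights above $2$. A sum over $j$-tuples equals $1-\binom j2X_2$ if all $a_l=1$. It equals $X_2$ if one exponent is $2$ and the others are $1$, and it vanishes otherwise. The $j$th term of \eqref{eq.succ} is therefore $1-\binom j2X_2+\binom{j+1}2X_2=1+jX_2$. The right side of \eqref{eq.rej} is $m\{1-\binom{m-1}2X_2+\binom m2X_2\}$. The stated constant term and both formulas follow.\qed
\end{proof}

\section{Maximum Likelihood Analysis}\label{sec.ml}

\begin{definition}
The \emph{$G_t$-likelihood function} of~\cite{MFR} and its logarithm are
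\[
f_t(\beta)=\prod_{s=1}^t\prod_{v\in S_s}\pi_s(v\mid\beta),\qquad \ell_t=\log f_t.
\]
The estimator $\hat\alpha_t$ is the smallest maximizer of $f_t$ on $[0,1]$.
\end{definition}

Put $x_s(v)=n_{s-1}p_s(v)$ and $\phi(x,\beta)=(x-1)/(1-\beta+\beta x)$. Summing over $s\le t$ and $v\in S_s$, with $x=x_s(v)$, we have
\begin{equation}\label{eq.der}
\ell_t'(\beta)=\sum\phi(x,\beta),\qquad
\ell_t''(\beta)=-\sum\phi(x,\beta)^2,\qquad
\ell_t'''(\beta)=2\sum\phi(x,\beta)^3.
\end{equation}
For $x\ge0$ and $\beta\in(0,1)$, $|\phi(x,\beta)|\le1/\min\{\beta,1-\beta\}$. The contribution of a target to $\ell_t'(\alpha)$ is the bounded function
\begin{equation}\label{eq.g}
g_s(v)=\phi(x_s(v),\alpha)=\frac{p_s(v)-1/n_{s-1}}{\pi_s(v)}
=\frac1\alpha\Bigl(1-\frac1{n_{s-1}\pi_s(v)}\Bigr).
\end{equation}
It satisfies $\sum_v\pi_sg_s=0$, but its sum against $\rho_s$ need not vanish. We therefore write
\begin{equation}\label{eq.dec}
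\ell_t'(\alpha)=M_t+B_t,\qquad B_t=\sum_{s\le t}b_s,\qquad b_s=\sum_v\rho_s(v)g_s(v).
\end{equation}
Here $M_t$ is a martingale with bounded increments, and $B_t$ is its drift term. The next three lemmata describe the collision probability $Q_t$, the variance of $M_t$, and the drift. The first adapts the martingale method commonly used for the largest degrees~\cite{Mori}.

\begin{lemma}\label{lem.Q}
If $0<\theta<1$ and $\theta\le2-2\gamma$, then $t^\theta Q_t$ converges a.s.\ to a finite limit. In particular, $Q_t\to0$ a.s. If $\gamma>1/2$, then
\[
W=\lim_{t\to\infty}t^{2-2\gamma}Q_t
\]
is a.s.\ positive, and its law has unbounded support.
\end{lemma}

\begin{proof}
Both $e_{t-1}/e_t$ and $n_{t-1}/n_t$ equal $1-1/t+O(t^{-2})$. So for $v\in V_{t-1}$,
\[
\pi_{t+1}(v)=\bigl(1-\tfrac1t+O(t^{-2})\bigr)\pi_t(v)+\bigl(\tfrac{\alpha}{dt}+O(t^{-2})\bigr)\mathbf 1_{\{v\in S_t\}}.
\]
The new node has $\pi_{t+1}=O(1/t)$. Hence, for each fixed $j\ge2$,
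\begin{equation}\label{eq.P}
P_j(t+1)-P_j(t)=\frac jt\Bigl(\frac\alpha d\sum_{v\in S_t}\pi_t(v)^{j-1}-P_j(t)\Bigr)+O(t^{-2}).
\end{equation}
Taking $j=2$ and using Lemma~\ref{lem.samp}(c) gives
\[
\E[Q_{t+1}\mid\F_{t-1}]\le(1-\theta/t)Q_t+Ct^{-2}.
\]
Since $(t+1)^\theta(1-\theta/t)\le t^\theta$, the process $t^\theta Q_t+C'\sum_{s\ge t}s^{\theta-2}$ is a nonnegative supermartingale for a suitable $C'$. This proves the convergence.

Let $\gamma>1/2$ and fix a seed node $v$. By Lemma~\ref{lem.samp}(b) and $q_t\to0$, a.s.\ $\rho_t(v)\ge(1-\alpha)/(2n_{t-1})$ for all large $t$. The conditional Borel--Cantelli lemma gives $k_t(v)\to\infty$.

When $k_t(v)\ge2$, put $Z_t=1/(k_t(v)-1)$. If $k=k_{t-1}(v)\ge2$, Lemma~\ref{lem.samp}(b) gives $\rho_t(v)\ge\gamma k/t-Ck^2/t^2$. Therefore
\[
\E[Z_t\mid\F_{t-1}]=Z_{t-1}\bigl(1-\rho_t(v)/k\bigr)\le(1-\gamma/t)Z_{t-1}+2Ct^{-2}.
\]
Iterating from a time $T\ge1$, on the event $\{k_T(v)\ge2\}$, we obtain
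\[
\E[t^\gamma Z_t\mid\F_T]\le CT^\gamma(Z_T+1/T)\qquad(t\ge T).
\]
Also $Q_{t+1}\ge(\alpha k_t(v)/e_t)^2$, so $(t^{2-2\gamma}Q_{t+1})^{-1/2}\le Ct^\gamma Z_t$. By Fatou's lemma,
\[
\E[W^{-1/2}\mid\F_T]\le CT^\gamma(Z_T+1/T)\quad\text{on }\{k_T(v)\ge2\}.
\]
These events exhaust the probability space, so $W>0$ a.s. The event $v\in S_1\cap\dots\cap S_T$ has positive probability, and on it the right side is $O(T^{\gamma-1})$. This tends to zero, so no constant bounds $W$ a.s.\qed
\end{proof}

Let $N_t(k)$ count the nodes of in-degree $k$ in $G_t$. Put $a_k=m(1-\alpha+\alpha k/d)$ and
\[
\mu_k=0\ \ (k<\hat m),\qquad \mu_{\hat m}=\frac1{1+a_{\hat m}},\qquad
\mu_k=\frac{a_{k-1}}{1+a_k}\mu_{k-1}\ \ (k>\hat m).
\]
This is the stationary distribution that~\cite{MFR} derives for expected counts. Define
\[
I=\frac1{\alpha^2}\Bigl(\sum_k\frac{\mu_k}{1-\alpha+\alpha k/d}-1\Bigr),\qquad \sigma^2=\frac1{mI}.
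\]

\begin{lemma}\label{lem.I}
Almost surely, $N_t(k)/n_t\to\mu_k$ for every $k$, and $I_t:=\sum_v\pi_t(v)g_t(v)^2\to I$. Moreover, $0<I<1/(\alpha(1-\alpha))$.
\end{lemma}

\begin{proof}
By Lemmata~\ref{lem.samp}(a) and~\ref{lem.Q}, the conditional mean number of targets of in-degree $k$ at step $t$ is $a_kN_{t-1}(k)/t+o(1)$ a.s. Thus, with $N_t(-1)=0$,
\[
N_t(k)=\Bigl(1-\frac{a_k}t\Bigr)N_{t-1}(k)+\mathbf 1_{\{k=\hat m\}}+\frac{a_{k-1}}tN_{t-1}(k-1)+o(1)+\xi_t-\xi_{t-1}.
\]
Here $\xi_t$ is a martingale with bounded increments, so $\xi_t=o(t)$ a.s. By induction on $k$, the second and third terms together tend to $(1+a_k)\mu_k$. Then $y_t=N_t(k)-\mu_kt-\xi_t$ satisfies $y_t=(1-a_k/t)y_{t-1}+o(1)$, which forces $y_t=o(t)$.

The mean in-degree tends to $d$, so the empirical distributions are tight. Hence $\mu$ is a probability distribution, with mean at most $d$. By \eqref{eq.g},
\[
I_t=\frac1{\alpha^2}\Bigl(\frac1{n_{t-1}}\sum_v\frac1{1-\alpha+\alpha x_t(v)}-1\Bigr).
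\]
The summands are bounded and $e_t/n_t\to d$, so $I_t\to I$. As $\mu$ is not a point mass, Jensen's inequality gives $I>0$, and the sum defining $I$ is strictly below $1/(1-\alpha)$. The latter fact is the upper bound.\qed
\end{proof}

The rule enters the limit law of $\hat\alpha_t$ through $W$ and the constant
\[
\kappa=\binom m2\times
\begin{cases}
1&\text{(successive)},\\
2&\text{(rejective)},\\
1-\alpha(1-\alpha)I&\text{(mechanism-first)}.
\end{cases}
\]
By Lemma~\ref{lem.I}, $\kappa>0$ whenever $m\ge2$.

\begin{lemma}\label{lem.b}
Under each rule, $b_t=O(Q_t)$, and a.s.
\begin{equation}\label{eq.b1}
b_t=-(\kappa+o(1))\,Q_t/\alpha+O(1/t).
\end{equation}
Under the successive and rejective rules, with $E_J(X)=R_J(0;X)-m$,
\begin{equation}\label{eq.b2}
b_t=-E_J(P(t))/\alpha+O(q_t^{J+1}+1/t)\qquad\text{for every }J\ge1.
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{lem.samp}(a), since $g$ is bounded and $\sum\pi g=0$. By \eqref{eq.g},
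\[
\alpha b=m-\frac1n\sum_v\frac{\rho(v)}{\pi(v)}.
\]
For the first two rules, insert Lemma~\ref{lem.exp}. We have $R_J(\pi(v);P)=R_J(0;P)+O(\pi(v))$, and the average of $\pi(v)$ over the nodes is $1/n$. This proves \eqref{eq.b2}, and the case $J=2$ gives \eqref{eq.b1}.

For the mechanism-first rule, put $\Gamma=\sum pg$. Since $p-\pi=(1-\alpha)\pi g$, we have $\Gamma=(1-\alpha)I_t$. Since $\sum\pi g=0$, we have $(1-\alpha)n^{-1}\sum g=-\alpha\Gamma$. Also $\alpha p(v)g(v)=p(v)+O(1/t)$, by \eqref{eq.g} and $p\le\pi/\alpha$.

Let $y_j$ be the $p$-mass of the first $j$ targets, where $0\le j<m$. Then $y_j=O(q_t)$, so a.s.\ $y_j\le1/2$ for all large $t$, whatever the targets. Given these targets, the mean of $g$ at the next one is
\[
\frac{\alpha\Gamma-y_j}{1-y_j}-\alpha\Gamma+O(1/t)=-(1-\alpha\Gamma)\frac{y_j}{1-y_j}+O(1/t).
\]
Lemma~\ref{lem.samp}(a) gives
\[
\E[y_j\mid\F_{t-1}]=j\sum_v\pi(v)p(v)+O(q^3)=jQ/\alpha+O(q^3+1/t).
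\]
Sum over $j$ and use $I_t\to I$.\qed
\end{proof}

For $\gamma>1/2$ and $m\ge2$, define the positive, nonconstant random variable
\[
\Lambda=\frac{\kappa\sigma^2}{\alpha(2\gamma-1)}\,W.
\]
Let $\mathcal N$ be a standard normal variable independent of the network, and let $\Rightarrow$ denote convergence in distribution.

\begin{theorem}\label{thm1}
Let $\alpha\in(0,1)$, and assume any of the three rules.
\begin{enumerate}
\item[(a)] If $f_t$ has roots of both signs, then it has exactly one critical point between its largest negative root and its smallest positive root, and this point is a strict maximum. Almost surely, for all large $t$, this is the case and the point is $\hat\alpha_t\in(0,1)$. Moreover, $\hat\alpha_t\to\alpha$ a.s.
\item[(b)] If $m=1$ or $\gamma<3/4$, then $\sqrt t\,(\hat\alpha_t-\alpha)\Rightarrow\sigma\mathcal N$.
\item[(c)] If $m\ge2$ and $\gamma=3/4$, then $\sqrt t\,(\hat\alpha_t-\alpha)\Rightarrow\sigma\mathcal N-\Lambda$.
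\item[(d)] If $m\ge2$ and $\gamma>3/4$, then $t^{2-2\gamma}(\hat\alpha_t-\alpha)\to-\Lambda$ a.s.
\end{enumerate}
\end{theorem}

\begin{proof}
The roots of $f_t$ are the numbers $1/(1-x_s(v))$ with $v\in S_s$ and $x_s(v)\ne1$. None lies in $[0,1)$. All factors of $f_t$ are positive on the maximal root-free interval containing $0$. By \eqref{eq.der}, $\ell_t$ is strictly concave there unless $f_t$ is constant. If both ends of the interval are roots, then $\ell_t\to-\infty$ at both ends. This proves the first sentence of (a).

By Lemmata~\ref{lem.samp}(a), \ref{lem.Q} and~\ref{lem.I}, the conditional variance of $M_t-M_{t-1}$ is $mI_t+O(Q_t)$, which tends to $mI$ a.s. For a martingale with bounded increments whose conditional variances tend to a constant, the central limit theorem holds stably~\cite[Corollary~3.1]{HH}. That is, for every random variable $Y$ determined by the network,
\begin{equation}\label{eq.clt}
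(M_t/\sqrt t,\ Y)\Rightarrow(\sqrt{mI}\,\mathcal N,\ Y).
\end{equation}
Azuma's inequality and the Borel--Cantelli lemma give $M_t=O(\sqrt{t\log t})$ a.s.

The conditional mean of $\sum_{v\in S_t}g_t(v)^2$ is also $mI_t+O(Q_t)$. By the strong law for bounded martingale differences, $-\ell_t''(\alpha)/t\to mI$ a.s. Together with the bound on $\ell_t'''$ from \eqref{eq.der}, this shows that a.s., uniformly for $\beta$ in a compact neighbourhood of $\alpha$ in $(0,1)$,
\begin{equation}\label{eq.curv}
\ell_t''(\beta)/t=-mI+O(|\beta-\alpha|)+o(1).
\end{equation}
Since $b_t=O(Q_t)\to0$, we have $\ell_t'(\alpha)=o(t)$ a.s. Hence, for all large $t$, $\ell_t'$ has a zero at distance $o(1)$ from $\alpha$, and $f_t$ is not constant. By strict concavity this zero is $\hat\alpha_t$. The sum $\ell_t'(\hat\alpha_t)=0$ must then contain terms of both signs, so $f_t$ has roots of both signs. This completes (a).

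The mean value theorem and \eqref{eq.curv} now give, a.s.,
\begin{equation}\label{eq.lin}
\hat\alpha_t-\alpha=(1+o(1))\,\sigma^2\,\frac{M_t+B_t}t.
\end{equation}
If $m=1$, then $\rho=\pi$ and $B_t=0$. If $\gamma<3/4$, Lemma~\ref{lem.Q} applies with some $\theta>1/2$, and $B_t=O(t^{1-\theta})=o(\sqrt t)$ a.s. In both cases (b) follows from \eqref{eq.clt}.

If $m\ge2$ and $\gamma>1/2$, summing \eqref{eq.b1} gives
\begin{equation}\label{eq.B}
\frac{B_t}{t^{2\gamma-1}}\to-\frac{\kappa W}{\alpha(2\gamma-1)}=-\frac\Lambda{\sigma^2}\qquad\text{a.s.}
\end{equation}
For $\gamma=3/4$, combine this with \eqref{eq.lin} and with \eqref{eq.clt} for $Y=\Lambda$ to obtain (c). For $\gamma>3/4$, we have $M_t=o(t^{2\gamma-1})$ a.s., and (d) follows.\qed
\end{proof}

The three regimes resemble those of P\'olya urns, where an almost sure random limit overtakes Gaussian fluctuations~\cite{Janson}. Here the transition has a direct consequence for inference.

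\begin{corollary}\label{cor.ci}
Fix $u>0$ and consider the interval $\hat\alpha_t\pm u\,(-\ell_t''(\hat\alpha_t))^{-1/2}$. Its coverage probability tends to the nominal value $\Prob(|\mathcal N|\le u)$ in case (b), and to a strictly smaller value in case (c). In case (d), the interval a.s.\ lies entirely below $\alpha$ for all large $t$.
\end{corollary}

\begin{proof}
By \eqref{eq.curv}, the half-width is a.s.\ asymptotic to $u\sigma/\sqrt t$. Apply Theorem~\ref{thm1}, noting that $\Prob(|\mathcal N-y|\le u)<\Prob(|\mathcal N|\le u)$ for $y\ne0$.\qed
\end{proof}

\section{Using an Expectation-Maximization Algorithm}\label{sec.em}

The expectation-maximization (EM) algorithm of~\cite{MFR} iterates the map
\[
\Phi_t(\beta)=\frac1{mt}\sum_{s\le t}\sum_{v\in S_s}\frac{\beta x_s(v)}{1-\beta+\beta x_s(v)}
=\beta+\frac{\beta(1-\beta)}{mt}\,\ell_t'(\beta).
\]
The standard analysis of EM for a mixture weight~\cite{DLR} shows that the algorithm cannot remove the bias.

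\begin{corollary}
Almost surely, for all large $t$, the iterates of $\Phi_t$ converge monotonically to $\hat\alpha_t$ from every starting point in $(0,1)$. Thus Theorem~\ref{thm1} also describes the limit of the EM algorithm. The asymptotic contraction factor $\Phi_t'(\hat\alpha_t)$ tends a.s.\ to $1-\alpha(1-\alpha)I\in(0,1)$.
\end{corollary}

\begin{proof}
The first formula shows that $\Phi_t$ is continuous and nondecreasing on $(0,1)$. For large $t$, the second formula and Theorem~\ref{thm1}(a) show that $\Phi_t(\beta)-\beta$ has the sign of $\hat\alpha_t-\beta$. So the iterates move toward $\hat\alpha_t$ without crossing it, and they converge to this unique fixed point. Differentiate the second formula and use \eqref{eq.curv} for the last claim.\qed
\end{proof}

Targets of in-degree zero are allowed in this argument. They do not cause EM and direct maximization to differ when both use the same edges.

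\section{In-degree Distribution}\label{sec.deg}

In this section the rule is successive or rejective, and $m$, $\hat m$ and the rule are known. We estimate $\alpha$ from the counts $(N_t(k))_{k\ge0}$ alone. These determine $n_t$ and $e_t$, but not the arrival order or the edges. Two things must be recovered from them: the derivative $\ell_t'$ and the accumulated drift $B_t$.

The first is obtained from the counting identity used in~\cite[Lemma~1]{GV17}. Define
\[
U_t(\beta)=\sum_{k\ge\hat m}\phi(k/d,\beta)\sum_{j>k}N_t(j).
\]

\begin{lemma}\label{lem.U}
Uniformly on compact subsets of $(0,1)$, and for $t\ge2$, we have $U_t=\ell_t'+O(\log t)$ and $U_t'=\ell_t''+O(\log t)$.
\end{lemma}

\begin{proof}
The function $x\,\partial_x\phi=x/(1-\beta+\beta x)^2$ is bounded on $x\ge0$. So is $x\,\partial_x\partial_\beta\phi$, because $\partial_\beta\phi=-\phi^2$. Since $\log(dn_{s-1}/e_{s-1})=O(1/s)$, replacing $x_s(v)$ by $k_{s-1}(v)/d$ in \eqref{eq.der} costs $O(1/s)$ at step $s$. A node $v$ outside the seed has been a target exactly once at each in-degree $\hat m,\dots,k_t(v)-1$. For seed nodes this count is wrong by a bounded number of bounded terms.\qed
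\end{proof}

The drift depends on the past degrees of the hubs. To recover it, we look for a polynomial $H$ such that the mean increment of $tH(P(t))$ matches $-\alpha b_t$. This is a Poisson equation, and we solve it order by order, as in the classical theory of normal forms.

Let $\mathcal H_J$ be the real span of the monomials in $X_2,\dots,X_J$ whose weight lies between $2$ and $J$. Thus $\mathcal H_1=\{0\}$ and $E_J\in\mathcal H_J$. For $2\le j\le J$, form $D_j\in\mathcal H_J$ as follows. Expand $z^j(R_J(z;X)-m)$, replace each power $z^i$ by $X_i$, and delete the monomials of weight above $J$. All monomials of $D_j$ have weight greater than $j$, and Lemma~\ref{lem.exp} gives
\begin{equation}\label{eq.D}
\sum_v\rho(v)\pi(v)^{j-1}=mP_j+D_j(P)+O(q^{J+1}).
\end{equation}
Define a linear map $\mathcal L_\beta$ on $\mathcal H_J$ by
\[
\mathcal L_\beta H=H+\sum_{j=2}^Jj\Bigl[\Bigl(\frac{\beta m}d-1\Bigr)X_j+\frac\beta dD_j\Bigr]\frac{\partial H}{\partial X_j},
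\]
again deleting the monomials of weight above $J$. This map multiplies a monomial of weight $i$ by $1-i(1-\beta m/d)$ and adds terms of higher weight. It is therefore triangular, and it is invertible whenever $J(1-\beta m/d)<1$. In that case put
\[
H_{J,\beta}=\mathcal L_\beta^{-1}E_J.
\]
The coefficients of $H_{J,\beta}$ are rational functions of $\beta$ without poles in this range.

Call $J\ge1$ \emph{admissible} if
\[
J(1-\gamma)<1\qquad\text{and}\qquad(J+1)(1-\gamma)>1/2.
\]
The first inequality makes the equation solvable, and the second makes the neglected terms small. Only finitely many $J$ are admissible.

\begin{lemma}\label{lem.H}
If $J$ is admissible, then $n_tH_{J,\alpha}(P(t+1))=-\alpha B_t+\oP(\sqrt t)$.
\end{lemma}

\begin{proof}
Write $H=H_{J,\alpha}$. The power sums lie in $[0,1]$ and change by $O(1/s)$ at step $s$. Taylor's formula and \eqref{eq.P} give
\begin{align*}
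&(s+1)H(P(s+1))-sH(P(s))\\
&\quad=H(P(s))+\sum_{j=2}^Jj\Bigl(\frac\alpha d\sum_{v\in S_s}\pi_s(v)^{j-1}-P_j(s)\Bigr)\frac{\partial H}{\partial X_j}(P(s))+O(1/s).
\end{align*}
Replace each sum over $S_s$ by its conditional mean \eqref{eq.D}. The total change is a martingale difference $\eta_s$ with $|\eta_s|\le Cq_s$. The right side becomes
\[
(\mathcal L_\alpha H)(P(s))+\eta_s+O(q_s^{J+1}+1/s).
\]
Since $\mathcal L_\alpha H=E_J$, equation \eqref{eq.b2} shows that this equals $-\alpha b_s+\eta_s+O(q_s^{J+1}+1/s)$.

Now sum over $s\le t$. By bounded convergence, $\E\eta_s^2\le C\,\E Q_s\to0$, so $\sum_{s\le t}\eta_s=\oP(\sqrt t)$. We also have $\sum_{s\le t}q_s^{J+1}=o(\sqrt t)$ a.s. Indeed, if $\gamma>1/2$, then a.s.\ $q_s^{J+1}=O(s^{-(J+1)(1-\gamma)})$ by Lemma~\ref{lem.Q}, and the exponent $(J+1)(1-\gamma)$ exceeds $1/2$. If $\gamma\le1/2$, then a.s.\ $q_s^{J+1}\le Q_s=O(s^{-3/4})$. Finally, replacing the factor $t+1$ by $n_t$ costs $O(1)$.\qed
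\end{proof}

\begin{definition}\label{def.est}
Let $\bar\alpha_t$ be the zero of $U_t$ in $(0,1)$, and put
\[
J_t=\max\Bigl\{1,\Bigl\lfloor\frac3{4(1-\bar\alpha_tm/d)}\Bigr\rfloor\Bigr\},\qquad
P_j^\beta=\sum_kN_t(k)\Bigl(\frac{\beta k}{e_t}+\frac{1-\beta}{n_t}\Bigr)^j.
\]
For $\beta\in(0,1)$ with $J_t(1-\beta m/d)<1$, let
\[
\Psi_t(\beta)=U_t(\beta)+\frac{n_t}\beta H_{J_t,\beta}(P^\beta).
\]
The \emph{corrected estimator} $\alpha_t^*$ is the zero of $\Psi_t$ closest to $\bar\alpha_t$. If either estimator is not uniquely defined by this description, set $\alpha_t^*=1/2$.
\end{definition}

Let $F_t(\beta)$ be the exact probability of the observed history $(G_1,\dots,G_t)$ under the parameter $\beta$.

\begin{theorem}\label{thm2}
Assume the successive or the rejective rule, and let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] $\alpha_t^*\to\alpha$ a.s., and
\[
\sqrt t\,(\alpha_t^*-\alpha)=\sigma^2M_t/\sqrt t+\oP(1)\Rightarrow\sigma\mathcal N.
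\]
\item[(b)] For every bounded real sequence $h_t$,
\[
\log\frac{F_t(\alpha+h_t/\sqrt t)}{F_t(\alpha)}=h_t\frac{M_t}{\sqrt t}-\frac{h_t^2}2mI+\oP(1).
\]
\end{enumerate}
Consequently, $\alpha_t^*$ is regular and asymptotically efficient among regular estimators based on the entire history.
\end{theorem}

\begin{proof}
(a) The function $U_t$ is nonincreasing. By Lemma~\ref{lem.U}, the argument following \eqref{eq.curv} applies to it. So a.s.\ $\bar\alpha_t$ is well defined for large $t$ and tends to $\alpha$.

Write $\bar\gamma_t=\bar\alpha_tm/d$. By definition, $(J_t+1)(1-\bar\gamma_t)>3/4$, and either $J_t=1$ or $J_t(1-\bar\gamma_t)\le3/4$. Since $(1-\gamma)/(1-\bar\gamma_t)\to1$, the order $J_t$ is a.s.\ admissible for all large $t$.

Choose a compact interval $K\subset(0,1)$, with $\alpha$ in its interior, on which $J(1-\beta m/d)<1$ for every admissible $J$. For $\beta\in K$ and all $s$ and $v$,
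\begin{equation}\label{eq.dom}
\pi_s(v\mid\beta)+|\partial_\beta\pi_s(v\mid\beta)|\le C\pi_s(v).
\end{equation}
Thus $P_j^\beta$ and its derivative in $\beta$ are $O(Q_{t+1})$ for $j\ge2$. Since $H_{J,\beta}$ has no constant term, $\Psi_t-U_t$ and its derivative are a.s.\ $O(tQ_{t+1})=o(t)$, uniformly on $K$. By Lemma~\ref{lem.U} and \eqref{eq.curv}, a.s.
\[
\Psi_t(\alpha)=o(t),\qquad \Psi_t'(\beta)/t=-mI+O(|\beta-\alpha|)+o(1)\quad(\beta\in K).
\]
After shrinking $K$, it follows that $\Psi_t$ eventually has exactly one zero in $K$, and that this zero tends to $\alpha$. As $\bar\alpha_t\to\alpha$, it is eventually the zero closest to $\bar\alpha_t$. Hence $\alpha_t^*\to\alpha$ and
\[
\alpha_t^*-\alpha=(1+o(1))\,\sigma^2\Psi_t(\alpha)/t\qquad\text{a.s.}
\]
Now $P^\alpha=P(t+1)$. Apply Lemma~\ref{lem.H} to each of the finitely many admissible orders. With Lemma~\ref{lem.U} and \eqref{eq.dec}, this gives
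\[
\Psi_t(\alpha)=(M_t+B_t)-B_t+\oP(\sqrt t)=M_t+\oP(\sqrt t).
\]
Part (a) follows from \eqref{eq.clt}.

(b) The law of the incoming edges does not depend on $\beta$. Given $\F_{s-1}$, the probability of the set $S_s$ is $m!\,w_s(\beta)\prod_{v\in S_s}\pi_s(v\mid\beta)$. For the successive rule, $w_s(\beta)$ is the average, over the orderings $v_1,\dots,v_m$ of $S_s$, of
\[
\prod_{l=1}^{m-1}\bigl(1-\pi_s(v_1\mid\beta)-\dots-\pi_s(v_l\mid\beta)\bigr)^{-1}.
\]
For the rejective rule, $w_s(\beta)=1/A_m$, computed from $\pi_s(\cdot\mid\beta)$. Up to an additive term free of $\beta$,
\[
\log F_t=\ell_t+\sum_{s\le t}\log w_s.
\]

The first two derivatives of $\log w_s$ are $O(q_s)$ uniformly on $K$. Indeed, $w_s\ge1$, the denominators are bounded away from zero, and $\pi_s(v\mid\beta)$ is affine in $\beta$. For the successive rule the claim then follows from \eqref{eq.dom}. For the rejective rule, write $1-A_m$ as the sum of $\prod_l\pi_s(v_l\mid\beta)$ over $m$-tuples containing a repeat. By \eqref{eq.dom}, its derivatives are $O(Q_s)$.

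Each step has finitely many outcomes, all of positive probability. So $(\log F_t)'(\alpha)$ is a martingale. Its difference from $M_t$ is a martingale with increments $b_s+(\log w_s)'(\alpha)=O(q_s)$, and is therefore $\oP(\sqrt t)$. Also $(\log F_t)''=\ell_t''+o(t)$ a.s., uniformly on $K$. Taylor's formula and \eqref{eq.curv} prove (b).

Part (b) and \eqref{eq.clt} say that the full-history model is locally asymptotically normal with information $mI$. By (a) and Le Cam's third lemma~\cite[Example~6.7]{vdV}, $\sqrt t\,(\alpha_t^*-\alpha-h/\sqrt t)\Rightarrow\sigma\mathcal N$ under the parameter $\alpha+h/\sqrt t$, for every $h$. This is regularity. By H\'ajek's convolution theorem~\cite{Hajek}, the limit law of any regular estimator in this model is the law of $\sigma\mathcal N$ convolved with another probability law. Hence $\alpha_t^*$ is efficient.\qed
\end{proof}

\section{Results}\label{sec.res}

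This section specializes the theorems. No simulations are used.

\paragraph{Networks with a response mechanism.}
If $\hat m\ge m/3$, then $\gamma<3/4$ for every $\alpha\in(0,1)$, and $\hat\alpha_t$ is always asymptotically normal. The parameters simulated in~\cite{MFR}, namely $m=5$, $\hat m=3$ and $\alpha=0.6$, give $\gamma=3/8$.

\paragraph{Citation networks.}
Here $\hat m=0$, so $\gamma=\alpha$. For $\alpha>1/2$ and $m\ge2$, equation \eqref{eq.B} shows that the ratio of the bias to the standard error is asymptotic to $(\Lambda/\sigma)\,t^{2\alpha-3/2}$. The values fitted to the HEP-Th network in~\cite{MFR} are $0.59$ and $0.74$, with $m=12$ and $t=24284$. At $\alpha=0.74$ the factor $t^{2\alpha-3/2}$ is still about $0.82$. So the bias decays extremely slowly relative to the noise even just below the threshold. This is a statement about the fitted model, since the real network does not have constant out-degree.

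\paragraph{Power-law exponent.}
The recursion for $\mu_k$ shows that $\mu_k$ is asymptotically proportional to $k^{-1-1/\gamma}$. The threshold $\gamma=3/4$ is thus the exponent $7/3$. If $\hat m=0$ and $e_0=mn_0$, then $\pi_t(v)$ is proportional to $k_{t-1}(v)+m+\delta$ with $\delta=m/\alpha-2m$. As $\alpha$ ranges over $(0,1)$, this gives affine preferential attachment without multiple edges for every $\delta>-m$. The transition occurs at $\delta=-2m/3$.

\paragraph{Explicit corrections.}
The proof of Theorem~\ref{thm2} also applies with any fixed admissible $J$ in place of $J_t$. The order $J=1$, which makes no correction, is admissible for $\gamma<3/4$. The order $J=2$ is admissible for $1/2<\gamma<5/6$, and it gives the equation
\[
U_t(\beta)+\frac{\kappa\,n_t\,P_2^\beta}{\beta\,(2\beta m/d-1)}=0.
\]
The order $J=3$ is admissible for $2/3<\gamma<7/8$. For $m=2$ and the successive rule, $R_3=2-z-z^2-z^3+X_2+X_3$, so that $E_3=X_2+X_3$, $D_2=-X_3$ and $D_3=0$. Solving the triangular system gives
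\[
H_{3,\alpha}=\frac{X_2}{2\gamma-1}+\frac{(3\gamma-1)X_3}{(2\gamma-1)(3\gamma-2)}.
\]

\section{Conclusion and Future Work}\label{sec.con}

The maximizer of the $G_t$-likelihood is unique and consistent. When a node chooses several different targets by any of the three rules, it is asymptotically normal only for $\gamma<3/4$. Beyond that threshold it underestimates preferential attachment by a random amount that dominates its standard error. For successive and rejective sampling, the final in-degrees contain enough information to remove this error, and no asymptotic precision is lost by discarding the history.

Several cases remain open. We have not constructed the in-degree correction for the mechanism-first rule, whose drift also depends on the nodes of small degree. We have not treated the endpoints $\alpha\in\{0,1\}$ or random out-degrees. Finally, sampling designs with inclusion probabilities exactly $m\pi_t(v)$, discussed in~\cite{SE}, have $b_t=0$ when they exist. It would be useful to have a test that distinguishes such designs from the redrawing rules studied here.

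\end{document}
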